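# Planning Without Features Takes Nearly Linear Time If Only a Few Unknown States Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of a state of a Markov decision process (MDP) is the largest difference that the choice of action there can make, over all policies. Weisz, György and Szepesvári (2023) showed that, given linear features, one can learn which states have a low range and skip them. We ask what it costs to learn this with no features at all. We study planning with a simulator in arbitrary stochastic MDPs with horizon $H$ and $A$ actions, in which each trajectory contains at most $K$ states of non-negligible range. For fixed $A$, $K$ and accuracy $\varepsilon$, a planner that is told which states these are needs $O(H)$ queries, while nested rollouts need $O(H^{K+1})$ without being told. We show that the query complexity is $H(\log H)^{\Theta(J)}$, where $J$ solves an explicit integer optimization problem. The exponent $J$ equals $K$ at high accuracy, but at every fixed accuracy it is only $(1+o(1))K/\log_A K$. The planner locates the states that matter by bisecting simulated trajectories, and removes the resulting selection bias by branching. Its cost does not depend on the number of states.

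## 1 Introduction

In many long tasks only a few of the actions affect the outcome. Weisz et al. (2023) made this precise through the *range* of a state. They observed that an MDP whose action-values are all linear in given features turns into a linear MDP once its low-range states are skipped. Their algorithm then shows that an oracle identifying those states can be dispensed with. Skipping has since been used for oracle-efficient learning (Mhammedi, 2025) and for offline learning (Tkachuk et al., 2024; Zheng, 2026). In all of these works, the features tell the learner what to skip.

Skipping also has a benefit unrelated to features: it shortens the horizon. Sparse sampling (Kearns et al., 2002) plans in any MDP at a cost that is independent of the number of states and exponential in the horizon. If every trajectory has only $K$ states of positive range, an oracle reduces the exponent from $H$ to $K$. We ask how much this oracle is worth.

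Without it, the natural approach is to treat every state as a possible decision. Policy iteration is exact after $K$ rounds in such an MDP, so nested rollouts (Yan et al., 2004) solve the problem, at the price of a factor of $H$ per round. We show that the oracle is worth only a power of $\log H$, and we determine the power up to an absolute constant factor (Table 1).

| Method | Range oracle | Simulator queries |
|---|---|---|
| Sparse sampling with skipping | yes | $O(H)$ |
| Sparse sampling | no | exponential in $H$ |
| Nested rollouts | no | $O(H^{K+1})$ |
| **This work**, upper bound | no | $H(\log H)^{O(J)}$ |
| **This work**, lower bound | no | $\Omega(H(\log H)^{J})$ |

*Table 1: The cost of estimating the optimal value for fixed $A,K,\varepsilon$. The integer $J\le K$ is defined in Corollary 4.3.*

Other refinements of sparse sampling exploit action gaps (Grill et al., 2016) or the success of a short lookahead over the random policy (Laidlaw et al., 2023). Neither is implied by having few decisions, since these can be far apart and all actions in between are tied. Shen et al. (2021) use irrelevant states to reduce the variance of off-policy evaluation. Bisecting a trajectory to find where the value changes is used as a heuristic for language models (Luo et al., 2024; Abdin et al., 2024). We start from the same idea, but with stochastic transitions it returns a biased sample and can miss most decisions. We know of no earlier upper or lower bound of the kind in the last two rows of Table 1.

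Section 2 fixes the notation. Section 3 states the problem and the structural result behind the exponent $J$. Section 4 gives the algorithm and the main theorems. Section 5 outlines the proofs, which are given in full in the appendices, and Section 6 lists what remains open.

## 2 Preliminaries

The states are partitioned into stages $1,\dots,H+1$, where $H\ge4$. Stage $1$ consists of $s_1$, and stage $H+1$ is terminal. Each of the $A\ge2$ actions produces a random reward and a random state of the next stage. Rewards are nonnegative, and their sum along any trajectory is at most $1$. We write $r(s,a)$ for the mean reward. To simplify notation, the state space and the set of possible rewards are finite. Their sizes appear in no bound, and states that cannot be reached from $s_1$ play no role.

For a memoryless, possibly randomized policy $\pi$, the value functions are $v^\pi$ and $q^\pi$, and $v^\star$ is the optimal value function. A bar denotes the average over actions, as in $\bar r(s)=\frac1A\sum_a r(s,a)$. We write $x_+=\max\{x,0\}$.

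A *planner* has local access to a simulator. It may query any action at any state it has already seen, and it receives an independent sample of the reward and the next state. States are names with no further structure. A *rollout* follows the uniformly random policy from a given state to the end of the episode, and costs at most $H$ queries.

A *path* is a sequence of nonterminal states of consecutive stages. For a path $\omega$, let $\mathrm{end}(\omega)$ be its last state. Let $P(\omega)$ be the probability that a rollout from its first state begins with $\omega$.

## 3 From few decisions to nested skippy policies

Following Weisz et al. (2023), define
$$\mathrm{range}(s)=\sup_\pi\max_{a,a'}\big(q^\pi(s,a)-q^\pi(s,a')\big).$$

**Definition 3.1.** Let $K\ge1$. An MDP is *$(K,\eta)$-sparse* if there is a set $\mathcal D$ of states with the following property. Every trajectory visits $\mathcal D$ at most $K$ times, and the ranges of its other states sum to at most $\eta$.

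The planner does not know $\mathcal D$. The stages at which $\mathcal D$ is visited may be random and may depend on earlier actions.

**Problem 3.2.** How many queries are needed to estimate $v^\star(s_1)$ to within $\varepsilon$, with probability at least $2/3$, in every $(K,\eta)$-sparse MDP?

For an example, suppose that a final reward of $0$ or $1$ is settled at one unknown stage. In one MDP it is settled by the action, and in another by a fair coin. If the winning action varies randomly with the state, trajectories look alike in the two MDPs. To distinguish them, the planner must branch at exactly the right stage, and finding that stage takes about $\log H$ rollouts.

The example can be nested, by letting an earlier unknown stage settle which of the two MDPs comes next. Each level of nesting multiplies the cost by $\log H$, but it also shrinks the difference between the optimal values. A level that requires $m$ correct actions multiplies this difference by $1-A^{-m}$. This leads to the quantities
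$$\gamma_j=\max\Big\{\prod_{i=1}^j\big(1-A^{-m_i}\big)\;:\;m_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^j m_i\le K\Big\}.\tag{1}$$
They are nonincreasing in $j$, with $\gamma_0=1$ and $\gamma_{K+1}=0$.

We now show that no MDP can hide more value behind $j$ levels than this example does. Given a function $V_j$ on states that vanishes at the terminal stage, write
$$Q_j(s,a)=r(s,a)+\mathbb E[V_j(S')\mid s,a],\qquad g_j(s)=\max_aQ_j(s,a)-\bar Q_j(s).$$
Fix $\delta>0$. Let $N\ge1$ bound the number of states with range greater than $\delta$ on any trajectory.

**Definition 3.3.** The functions $V_0,\dots,V_J$ are a *nested sequence* if $V_j=\bar Q_j+c_j$, where for all $j$ and all nonterminal $s$:

- (a) $0\le c_j(s)\le(g_j(s)-2\delta)_+$;
- (b) $c_j(s)\ge(g_j(s)-2\delta)_+-\delta/N$ if $g_i(s)>2\delta$ for some $i<j$.

By (a), $V_j(s)$ lies between $\bar Q_j(s)$ and $\max_aQ_j(s,a)$. Backward induction shows that $V_j$ is the value function of a policy that mixes a greedy action with a uniformly random one. This is a randomized skippy policy in the sense of Weisz et al. (2023), and Zheng (2026) realizes prescribed values by mixing in the same way. In particular,
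$$0\le V_j\le v^\star\le1\qquad\text{and}\qquad g_j\le\mathrm{range}.\tag{2}$$
Condition (b) asks the $j$th policy to optimize only where an earlier level has shown that the action matters.

**Proposition 3.4.** In a $(K,\eta)$-sparse MDP, every nested sequence satisfies
$$V_J(s_1)\ge v^\star(s_1)-\gamma_{J+1}-3K\delta-\eta.$$

The proof is in Appendix B.

**Our approach.** Along a rollout, $V_j(s)=\mathbb E\sum_h(\bar r+c_j)(S_h)$, and $c_j$ may be taken to vanish unless some earlier $g_i$ is large. It therefore suffices to sample the states where $g_i$ is large, with the correct frequencies. At such a state the action moves $V_i$, so we search for it by bisection. The difficulty is that later transitions may undo the move, which hides it from the search. We show that the search succeeds with probability at least $1/\mathrm{polylog}(H)$ if it is restarted from suitable intermediate states. We then compensate exactly for its failures.

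## 4 Algorithm

The planner, BisectSkip, outputs an $\varepsilon/2$-estimate (Section 4.1) of $V_J(s_1)$ for a particular nested sequence. It does so by repeatedly calling $\mathrm{Sample}(J,s_1,N)$, which is designed to return a path with probability $V_J(s_1)/Z$. The marks and tasks that it uses are defined in Sections 4.1 and 4.2. The parameters, including $Z,R,W$ and the grid $\mathcal Y$, are listed in Appendix A.

> **Algorithm 1: $\mathrm{Sample}(j,s,k)$**, for a level $j$, a state $s$ and a recursion allowance $k$
>
> 1. If $s$ is terminal, return nothing. If $j=0$, draw a rollout from $s$, with rewards $(R_h)$. Return its prefix ending at stage $h$ with probability $R_h/Z$, and nothing with the remaining probability.
> 2. Run $R$ independent *batches*. A batch consists of the following tasks and all tasks descending from them:
>    - a reward task, which draws a rollout from $s$ and outputs at most one prefix, the one ending at stage $h$ having probability $R_h$;
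>    - for each $i<j$, a level-$i$ task that outputs the path $(s)$ if a fresh level-$i$ mark at $s$ fires;
>    - for each $i<j$ and $y\in\mathcal Y$, the level-$i$ task $\mathrm{Grow}_{i,y}((s))$, with a fresh mark at $s$.
> 3. A task has weight $1+W$ if it outputs a path, and weight $1$ otherwise. If the total weight ever exceeds $RZW$, stop and return nothing.
> 4. Pad the list of outputs with blanks to length $RZ$, and choose an entry uniformly. If it is blank, return nothing. If it came from a reward task, return it.
> 5. Otherwise it is a path $\omega$ output by a level-$i$ task. Let $x=\mathrm{end}(\omega)$, and draw fresh marks at $x$ of levels $0,\dots,i-1$. If one of them fires, or if $k=0$, return nothing.
> 6. Using $\mathrm{Sample}(j,\cdot,k-1)$, compute $\delta/(4N)$-estimates of $Q_j(x,\cdot)$. Let $\hat g$ be their maximum minus their average. Return $\omega$ with probability $(\hat g-2\delta-\frac{\delta}{2N})_+$, and nothing otherwise.

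**Theorem 4.1.** There is an absolute constant $C$ such that the following holds. Let $0\le J\le K$, $\varepsilon\in(0,1)$ and $\eta\le\varepsilon$. In any $(K,\eta)$-sparse MDP, BisectSkip makes at most
$$(AK/\varepsilon)^{CK^2}\,H(\log H)^{CJ}$$
queries, and with probability at least $2/3$ its output $\hat V$ satisfies
$$v^\star(s_1)-\gamma_{J+1}-\eta-\varepsilon\le\hat V\le v^\star(s_1)+\varepsilon.$$
With the same number of queries per step, one can execute a policy of value at least $v^\star(s_1)-\gamma_{J+1}-2\eta-4\varepsilon$.

The number of arithmetic operations obeys a bound of the same form. Taking $J=K$ removes the term $\gamma_{J+1}$. The same quantities $\gamma_j$ govern the lower bound.

**Theorem 4.2.** Let $0\le J\le K$, $\varepsilon<\gamma_J/2$ and $H\ge8K$. Put $t=\lfloor\frac12\log_2\lfloor H/(2K)\rfloor\rfloor$. Every planner that solves Problem 3.2 for $\eta=0$ makes at least $\frac H8(t/2)^J$ queries in the worst case.

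**Corollary 4.3.** Fix $A$, $K$ and $\varepsilon\in(0,1/2)$ with $2\varepsilon\notin\{\gamma_1,\dots,\gamma_K\}$, and let
$$J=\max\{j:\gamma_j>2\varepsilon\}.$$
As $H\to\infty$, the query complexity of Problem 3.2 with $\eta=0$ is $\Omega(H(\log H)^J)$ and $O(H(\log H)^{CJ})$. Moreover, $J=K$ if $2\varepsilon<(1-1/A)^K$, while for fixed $A$ and $\varepsilon$,
$$J=(1+o(1))\frac{K}{\log_AK}\qquad\text{as }K\to\infty.$$

### 4.1 Value functions as distributions over paths

We first describe the ideal objects that Algorithm 1 imitates. With $w_j=\bar r+c_j$, we have
$$V_j(s)=\sum_{\omega\text{ starting at }s}P(\omega)\,w_j(\mathrm{end}(\omega)).$$
Thus $V_j$ is a nonnegative supermartingale along a rollout. An *exact sampler* of level $j$, called at $s$, returns each path $\omega$ starting at $s$ with probability
$$P(\omega)\,w_j(\mathrm{end}(\omega))/Z,\tag{3}$$
and otherwise returns nothing.

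An *$\alpha$-estimate* of $V_j(s)$ is the average of $Z\cdot\mathbb 1\{\text{a path is returned}\}$ over $\lceil(Z+1)^2\alpha^{-2}\log(2/\zeta)\rceil$ sampler calls, clipped to $[0,1]$. For $Q_j(s,a)$, each sample is obtained by querying $(s,a)$, calling the sampler at the next state, and adding the observed reward.

An *ideal* estimate uses exact samplers and is then moved to the nearest point within $\alpha$ of the true value. By Hoeffding's inequality, this move is needed with probability at most $\zeta$. The actual algorithm makes no such move. It uses $\mathrm{Sample}(i,\cdot,N)$ as the sampler of each lower level $i$.

A *level-$i$ mark* at $s$ consists of $\theta$-estimates $\hat V$ of $V_i(s)$ and $\hat Q(a)$ of $Q_i(s,a)$, for all $a$. Write $\hat Q_{\max}$ and $\hat Q_{\rm av}$ for the maximum and average of the $\hat Q(a)$. The mark *fires* if $\hat Q_{\max}-\hat Q_{\rm av}\ge3\delta/2$. Let $\tau_i(s)$ be the probability that an ideal mark fires. Since $2\theta<\delta/2$, (2) gives
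$$g_i(s)>2\delta\ \Rightarrow\ \tau_i(s)=1,\qquad\tau_i(s)>0\ \Rightarrow\ \mathrm{range}(s)>\delta.\tag{4}$$

We can now specify the nested sequence:
$$c_j(s)=\Big(1-\prod_{i<j}(1-\tau_i(s))\Big)\;\mathbb E\Big(\hat g-2\delta-\frac\delta{2N}\Big)_+,\tag{5}$$
where $\hat g$ is computed from ideal $\delta/(4N)$-estimates of $Q_j(s,\cdot)$. The right side involves only lower levels, and level $j$ at later stages, so this is a valid recursive definition. Since $|\hat g-g_j(s)|\le\delta/(2N)$, conditions (a) and (b) of Definition 3.3 hold at each step of the recursion. Hence so does (2), and (3) is a subprobability distribution.

### 4.2 Finding the states that matter

Fix a level $i$ and a threshold $y\in\mathcal Y$. Each state on a path carries its own level-$i$ mark, which is drawn when first needed and then kept. A position is labeled *high* if its mark has $\hat V\ge y$, and *low* otherwise. Positions are counted from $0$ at the state where Sample was called, and are smaller than $2^n$, where $n=\lceil\log_2(H+1)\rceil$.

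For $m\ge1$, let $2^{\nu(m)}$ be the largest power of two dividing $m$, and put $m^-=m-2^{\nu(m)}$. Set $\nu(0)=n$. The *left ancestors* of $m\ge1$ are $m^-,(m^-)^-,\dots,0$, and there are at most $n$ of them. The positions having $l$ as a left ancestor form the open interval $I(l)=(l,l+2^{\nu(l)})$.

Consider the midpoints met when $I(l)$ is bisected towards some $m\in I(l)$. Those smaller than $m$ are exactly the left ancestors of $m$ that exceed $l$. We call those larger than $m$ its *right ancestors in $I(l)$*.

**Definition 4.4.** Let $\omega$ be a marked path ending at position $m\ge1$.

- It is *clear* for $y$ if $|\hat V-y|\ge3\theta$ at every left ancestor of $m$.
- It is a *switch* if it is clear, $|\hat V-y|\ge3\theta$ at $m$, and the labels at $m$ and $m^-$ differ. The path consisting of position $0$ alone also counts as a switch.
- It is a *target* if its last mark fires and $y$ is the smallest point of $\mathcal Y$ for which $\omega$ is clear and the last mark satisfies $\hat Q_{\rm av}+3\theta\le y\le\hat Q_{\max}-3\theta$.

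The *parent* of a clear path is its longest prefix that ends at a left ancestor of $m$ and is a switch.

From a high position we look for a descent, using a rollout. From a low position we look for an ascent, using the level-$i$ sampler, whose paths favor large values of $V_i$.

> **Algorithm 2: the two search tasks**
>
> $\mathrm{Grow}_{i,y}(\omega)$, for a switch $\omega$ ending at position $l$:
> 1. Extend $\omega$ by a *continuation* from $\mathrm{end}(\omega)$. This is a rollout if $l$ is high, and a call to the level-$i$ sampler if $l$ is low. Stop if the sampler returns nothing.
> 2. Bisect $I(l)$ until it is empty. A midpoint that the extended path reaches is *visited*. Move right from a visited midpoint with the same label as $l$, and left from every other midpoint.
> 3. For each visited position whose prefix $\omega'$ is a switch or a target, create $\mathrm{Copy}_{i,y}(\omega')$.
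>
> $\mathrm{Copy}_{i,y}(\omega')$, where $\omega'$ ends at $m$ and its parent ends at $l$:
> 1. If $\omega'$ is a target, output it without its marks. If it is a switch, create $\mathrm{Grow}_{i,y}(\omega')$.
> 2. Draw a fresh continuation from $\mathrm{end}(\omega')$, of the kind determined by the label of $l$. It *passes* if a path is returned and every right ancestor of $m$ in $I(l)$ that it reaches has the label opposite to that of $l$.
> 3. If it does not pass, create another $\mathrm{Copy}_{i,y}(\omega')$.

The repetition of Copy is inverse probability weighting (Horvitz and Thompson, 1952), implemented by geometric resampling (Neu and Bartók, 2013). The next lemma is proved in Appendix C.

**Lemma 4.5.** Suppose that the level-$i$ samplers are exact and the marks are ideal.

1. Each Copy task passes with probability at least $\theta/(AZ)$.
2. In one batch, the level-$i$ tasks output each path $\omega$ an expected $P(\omega)\tau_i(\mathrm{end}(\omega))$ times.
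3. A Grow task and its descendants comprise, in expectation, at most $M_0=1+2(n/\theta+N)$ tasks and produce at most $N$ outputs.

## 5 Proof overview

Theorem 4.1 is proved in Appendix D. By Lemma 4.5, Algorithm 1 produces the distribution (3) if its subroutines are ideal, except for the mass lost in Step 3. An exponential moment bound for the branching process shows that this loss is negligible. The recursion within one level has depth at most $N$, and its branching factor depends on $H$ only through $\log\log H$. Powers of $\log H$ are therefore paid only when moving to a lower level, which happens at most $J$ times along any chain of calls. Proposition 3.4 then bounds the error.

Theorem 4.2 is proved in Appendix E, using the nested example of Section 3. We remove its levels one at a time. A level can be simulated without knowing whether actions or coins control it, until the planner branches at one of the hidden stages. In expectation, this happens only once per $\Omega(\log H)$ observations. Deferring a query until it becomes unavoidable is a method from composition theorems in query complexity (Ben-David and Kothari, 2018; Gavinsky et al., 2019).

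## 6 Future work

Our bounds determine the exponent of $\log H$ only up to the absolute constant $C$, which we have not optimized. We do not know whether the exact exponent is $J$. The main obstacle is that $V_i$ may drift slowly across the left ancestors of a decision, which forces the margin $\theta$ to be of order $1/\log H$. It is also open whether the factor $(AK/\varepsilon)^{O(K^2)}$ can be reduced to the $(AK/\varepsilon)^{O(K)}$ of sparse sampling with an oracle. Finally, it would be useful to require sparsity only of the action gaps of the optimal policy, in place of the ranges.

## A Parameters of Algorithm 1

$$\delta=\frac{\varepsilon}{6K},\qquad N=7K,\qquad Z=4(2+KN),\qquad n=\lceil\log_2(H+1)\rceil,$$
$$\theta=\frac{\delta}{4(n+2)},\qquad\mathcal Y=6\theta\mathbb Z\cap[0,1],\qquad M_0=1+2(n/\theta+N),\qquad W=1+K(1+|\mathcal Y|M_0),$$
$$M=\frac{AZ}{\theta}(1+W+M_0+WN),\qquad\lambda=\frac1{(2n+1)^2M^2},\qquad R=\Big\lceil\frac{2\log(1/\zeta)}{\lambda}\Big\rceil.$$

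For $J\ge1$ we set $\log(1/\zeta)=C_1K^2\log(AKn/\varepsilon)$, where $C_1$ is a large absolute constant. For $J=0$ we set $\zeta=\varepsilon/(3AK)$.

Since $\eta\le\varepsilon$, a trajectory has at most $K+\eta/\delta\le N$ states of range greater than $\delta$, as Section 3 requires. The quantities $1/\theta$, $W$, $M$ and $1/\lambda$ are all at most $(AKn/\varepsilon)^{O(1)}$, while $Z$ does not depend on $H$.

## B Proof of Proposition 3.4

**Approximate monotonicity.** Let $d(s)\le N$ be the largest number of states of range greater than $\delta$ on a possible path from $s$, including $s$. We show by backward induction that $V_{j-1}(s)-V_j(s)\le d(s)\delta/N$ for $j\ge1$.

Put $D=\max_a(Q_{j-1}-Q_j)(s,a)$. By the induction hypothesis, $D\le\max_{s'}d(s')\delta/N$, where $s'$ ranges over the possible successors of $s$. If $c_{j-1}(s)=0$, then
$$V_{j-1}(s)-V_j(s)\le\bar Q_{j-1}(s)-\bar Q_j(s)\le D.$$
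Otherwise $\mathrm{range}(s)\ge g_{j-1}(s)>2\delta$, so $s$ is counted in $d(s)$. Conditions (a) and (b) give
$$V_{j-1}(s)\le\max\{\bar Q_{j-1}(s),\ \max_aQ_{j-1}(s,a)-2\delta\},$$
$$V_j(s)\ge\max\{\bar Q_j(s),\ \max_aQ_j(s,a)-2\delta\}-\delta/N.$$
The difference is at most $D+\delta/N$, which completes the induction. Consequently,
$$Q_j\ge Q_{j-1}-\delta.\tag{6}$$

**One-step inequalities.** Fix a deterministic optimal policy, with transition operator $P^\star$, and write $a^\star$ for its action at $s$. Put $\Delta_j=v^\star-V_j$ for $j\ge0$, and $\Delta_{-1}\equiv1$. For $j\ge0$ we have $Q_j(s,a^\star)=v^\star(s)-P^\star\Delta_j(s)$. Hence, by (2),
$$\Delta_j(s)\le P^\star\Delta_j(s)+\mathrm{range}(s).\tag{7}$$

Let $\ell(s)$ be the smallest $j$ with $g_j(s)>2\delta$, or $\infty$ if there is none. If $j<\ell(s)$, then $V_j(s)\ge\bar Q_j(s)\ge\max_aQ_j(s,a)-2\delta$. If $j>\ell(s)$, then (b) gives $V_j(s)\ge\max_aQ_j(s,a)-3\delta$. Thus
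$$\Delta_j(s)\le P^\star\Delta_j(s)+3\delta\qquad\text{if }j\ne\ell(s).\tag{8}$$

If $j=\ell(s)\ge1$, apply (6) to the actions other than $a^\star$, and then use $g_{j-1}(s)\le2\delta$:
$$\begin{aligned}V_j(s)\ge\bar Q_j(s)&\ge\bar Q_{j-1}(s)+\tfrac1A(Q_j-Q_{j-1})(s,a^\star)-\delta\\&\ge\tfrac1AQ_j(s,a^\star)+\big(1-\tfrac1A\big)Q_{j-1}(s,a^\star)-3\delta.\end{aligned}$$
Therefore
$$\Delta_j(s)\le\tfrac1AP^\star\Delta_j(s)+\big(1-\tfrac1A\big)P^\star\Delta_{j-1}(s)+3\delta\qquad\text{if }j=\ell(s).\tag{9}$$
This also holds for $j=0$, since $V_0(s)\ge Q_0(s,a^\star)/A$ and $v^\star\le1$.

**A random level.** Let $(S_h)$ be a trajectory of the optimal policy. Independently, toss a coin at each stage that shows heads with probability $1-1/A$. Start a counter at $j_1=J$. Decrease it by one at stage $h$ if $S_h\in\mathcal D$, $j_h=\ell(S_h)$, and the coin shows heads.

Apply (7) outside $\mathcal D$, and (8) and (9) inside $\mathcal D$. Since $\Delta_j$ vanishes at the terminal stage for $j\ge0$, we obtain
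$$\Delta_J(s_1)\le\mathbb E\,\Delta_{j_{H+1}}(S_{H+1})+3K\delta+\eta=\Pr(j_{H+1}=-1)+3K\delta+\eta.$$

Condition on the trajectory, and let $m_j$ count its states in $\mathcal D$ with $\ell(s)=j$. Then $\sum_jm_j\le K$. For the counter to reach $-1$, at least one of the $m_j$ corresponding coins must show heads, for each $j=0,\dots,J$. These sets of coins are disjoint, so the conditional probability is at most $\prod_{j=0}^J(1-A^{-m_j})\le\gamma_{J+1}$. ∎

## C Deferred proofs for Section 4.2

*Proof of Lemma 4.5.* We omit the index $i$.

**Part 1.** Let $\omega'$ be a switch or a target, ending in state $s$ at position $m$. Let $p(\omega')$ be its probability of passing. Recall that $\bar Q(s)\le V(s)\le\max_aQ(s,a)$, and that ideal marks are accurate to within $\theta$.

Suppose first that the parent ends high. Then $m^-$ is high as well. If $\omega'$ is a switch, then $V(s)\le y-2\theta$. If it is a target, then $\hat Q_{\rm av}\le y-3\theta$. In both cases $\bar Q(s)\le y-2\theta$. The rollout passes unless $V(S_u)\ge y-\theta$ at some position $u>m$. By the maximal inequality for nonnegative supermartingales,
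$$1-p(\omega')\le\frac{\mathbb E\,V(S_{m+1})}{y-\theta}\le\frac{\bar Q(s)}{y-\theta}\le\frac{y-2\theta}{y-\theta}\le1-\theta.$$

Suppose now that the parent ends low. In the same way, some action $a$ has $Q(s,a)\ge y+2\theta$. Along a marked rollout from $s$, let $\rho$ be the first right ancestor of $m$ in the parent's interval that is labeled low, or the terminal position if there is none. This is a stopping time, and $V(S_\rho)\le y+\theta$. By (3),
$$Z\,p(\omega')=\mathbb E\sum_{u=m}^{\rho-1}w(S_u).$$
All terms are nonnegative, and $w(s)\ge r(s,a)/A$. Keeping only the rollouts whose first action is $a$ gives
$$Z\,p(\omega')\ge\frac1A\Big(r(s,a)+\mathbb E\Big[\sum_{u=m+1}^{\rho-1}w(S_u)\,\Big|\,a\Big]\Big)=\frac{Q(s,a)-\mathbb E[V(S_\rho)\mid a]}A\ge\frac\theta A.$$

**Part 2.** Let $\mathbf P(\omega'\mid\omega)$ be the probability that extending the marked path $\omega$ by a marked rollout produces the prefix $\omega'$. Both kinds of continuation factorize: the probability of extending $\omega$ to $\omega'$ and then continuing along $\xi$ equals $\mathbf P(\omega'\mid\omega)$ times the probability that a fresh continuation of the same kind from $\mathrm{end}(\omega')$ is $\xi$. For rollouts this is the Markov property, and for the sampler it follows from (3).

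Let $\omega$ be a switch ending at $l$, and let $\omega'$ be a switch or target that extends it and ends at $m>l$. The bisection in $\mathrm{Grow}(\omega)$ visits $\omega'$ exactly when the following three conditions hold:

- $m\in I(l)$, and all left ancestors of $m$ beyond $l$ have the label of $l$;
- the extended path begins with $\omega'$;
- the remainder of the extended path passes.

Since $\omega'$ is clear, the first condition says precisely that $\omega$ is its parent. In that case the visit has probability $\mathbf P(\omega'\mid\omega)p(\omega')$. Each visit leads to a geometric number of tasks $\mathrm{Copy}(\omega')$, with mean $1/p(\omega')$. So each Grow task of the parent gives rise to $\mathbf P(\omega'\mid\omega)$ of these tasks in expectation.

Each Copy of a switch creates one Grow. By induction along the chain of parents, a task $\mathrm{Grow}(\omega)$ therefore has an expected
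$$\mathbf P(\omega'\mid\omega)\tag{10}$$
descendants $\mathrm{Copy}(\omega')$, for every switch or target $\omega'$ that extends $\omega$ and ends in $I(l)$. It has no other Copy descendants.

Now take a marked path that ends at $m\ge1$ and whose last mark fires. The interval $[\hat Q_{\rm av}+3\theta,\hat Q_{\max}-3\theta]\subseteq[0,1]$ has length at least $3\delta/2-6\theta=6\theta(n+1)$. It thus contains at least $n+1$ points of $\mathcal Y$. Each of the at most $n$ left ancestors rules out at most one of them. Hence the path is a target for exactly one $y$. Summing (10) over $y$ and over the marks proves the claim for $m\ge1$. The path with $m=0$ is output by its own task, with probability $\tau(s)$.

**Part 3.** By (10), it suffices to count the targets and switches along one marked rollout extending $\omega$. By (4), there are at most $N$ targets.

Fix a value of $\nu(m)$. The intervals $[m^-,m]$ with this value are disjoint. If a switch ends at $m$, then $V$ crosses $[y-2\theta,y+2\theta]$ during $[m^-,m]$, in one direction or the other. The number of such switches is therefore at most $2U+1$, where $U$ counts the upcrossings. Doob's upcrossing inequality gives $\mathbb EU\le1/(4\theta)$.

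Summing over the $n$ values of $\nu(m)$, the expected number of switches is at most $n(1+1/(2\theta))\le n/\theta$. There are thus at most $n/\theta+N$ Copy tasks in expectation, and each creates at most one Grow. ∎

## D Proof of Theorem 4.1

### D.1 One call with ideal subroutines

**Lemma D.1.** Suppose that $k\ge d(s)$, with $d$ as in Appendix B. If the samplers called by $\mathrm{Sample}(j,s,k)$ are exact and its estimates are ideal, then its output is within total variation distance $\zeta$ of (3).

*Proof.* For $j=0$ the output has distribution (3), because $c_0=0$. Let $j\ge1$, and imagine running all batches to completion. Let $X$ be their total weight, and put $b=RZW$.

For a task $u$, let $X_u$ be the total weight of $u$ and its descendants, and let $\mu(u)=\mathbb EX_u$. By Lemma 4.5, $\mu(u)\le M_0+WN$ for a Grow task. A Copy task is repeated at most $AZ/\theta$ times in expectation, so $\mu(u)\le M$ for every task. We claim that
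$$\mathbb Ee^{\lambda X_u}\le e^{2\lambda\mu(u)}.\tag{11}$$

By monotone convergence, it suffices to prove (11) when only finitely many generations are counted in $X_u$, and we use induction on their number. Let $\kappa\in[1,M]$ be the weight of $u$ itself. Let $\Sigma$ be the sum of $\mu$ over its children, of which there are at most $n$. Then $\mathbb E(\kappa+\Sigma)=\mu(u)$ and $\kappa+2\Sigma\le(2n+1)M$. The children evolve independently, and $e^x\le1+x+x^2$ on $[0,1]$. Hence
$$\mathbb Ee^{\lambda X_u}\le\mathbb Ee^{\lambda(\kappa+2\Sigma)}\le1+\lambda(2\mu(u)-1)+\lambda^2(2n+1)^2M^2=1+2\lambda\mu(u),$$
which proves (11).

By Lemma 4.5 and (4), a batch has in expectation at most $W$ tasks and $1+KN$ outputs. So $\mathbb EX\le RW(2+KN)=b/4$, and (11) gives $\mathbb Ee^{\lambda X}\le e^{\lambda b/2}$. Since $\lambda b\ge1$, we have $x/b\le e^{\lambda(x-b)}$ for $x\ge b$. Therefore
$$\mathbb E\big[(X/b)\,\mathbb 1\{X>b\}\big]\le e^{-\lambda b/2}\le\zeta.\tag{12}$$

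When $X\le b$, there are at most $RZ$ outputs, and each is selected with probability $1/(RZ)$. If $k=0$, then $d(s)=0$, and by (4) Step 5 is never reached. Suppose that outputs were credited with selection probability $1/(RZ)$ on the event $X>b$ as well. By Lemma 4.5 and (5), a path $\omega$ ending at $x$ would then receive total mass
$$\frac{P(\omega)}Z\Big(\bar r(x)+\sum_{i<j}\tau_i(x)\prod_{i'<i}(1-\tau_{i'}(x))\;\mathbb E\Big(\hat g-2\delta-\frac\delta{2N}\Big)_+\Big)=\frac{P(\omega)w_j(x)}Z.$$
The actual probabilities are no larger. The number of outputs is at most $X/W$, so the total missing mass is bounded by (12). ∎

### D.2 Query complexity

Call each rollout, single query, estimate and invocation of Sample an *operation*. An operation directly makes at most $H$ queries. Let $T(j,k)$ be the largest number of operations in a call of Sample with level at most $j$ and allowance $k$, including all nested calls. Then $T(0,k)\le2$.

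Put $\Lambda=\log(1/\zeta)$. At most $RZW+1$ tasks are executed in Step 2, and each uses at most one continuation and $n+1$ marks. Step 6 makes $O(AZ^2N^2\delta^{-2}\Lambda)$ calls. With $T(j,-1)=0$, it follows that
$$T(j,k)\le a_1T(j-1,N)+a_2T(j,k-1),$$
where $a_1=(AKn\Lambda/\varepsilon)^{O(1)}$ and $a_2=(AK\Lambda/\varepsilon)^{O(1)}$. Hence $T(j,N)\le a_1a_2^{N+1}T(j-1,N)$.

At the top level we compute either an $\varepsilon/2$-estimate of $V_J(s_1)$, or $\varepsilon/K$-estimates of $Q_J(s,\cdot)$. For $J\ge1$, either computation takes at most
$$T=n^{O(J)}(AK\Lambda/\varepsilon)^{O(K^2)}$$
operations, with absolute implied constants. Since $\log T=O(K^2\log(AKn\Lambda/\varepsilon))$, a large enough $C_1$ ensures that $T\zeta\le\varepsilon/(3K)$.

The inequality $(\log n)^p\le p^pn$, valid for positive integers $p$, gives $\Lambda^{O(K^2)}\le(AK/\varepsilon)^{O(K^2)}n$. This proves the stated query bound for $J\ge1$. For $J=0$, each call of Sample is a single rollout, and the bound is immediate.

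### D.3 Performance guarantee

We claim that $\mathrm{Sample}(j,s,k)$ is within total variation distance $T(j,k)\zeta$ of (3) whenever $k\ge d(s)$. Here we take $T(j,k)$ to be the upper bound given by the recursion above. We use induction on $j$ and then on $k$.

First replace the lower-level calls by exact samplers, and the marks by ideal marks, one at a time. Each replacement changes the output distribution by at most the error of that call, or by $\zeta$ for an estimate. After these replacements, (4) shows that the state $x$ in Step 6 has range greater than $\delta$. Its successors $s'$ therefore satisfy $d(s')\le k-1$, so the calls and estimates of Step 6 can be replaced too. Lemma D.1 contributes a further $\zeta$, and the claim follows.

Thus the top-level estimates have their stated accuracy with probability at least $1-\varepsilon/(3K)\ge2/3$. For $J=0$ this follows directly from the choice of $\zeta$, because the sampler is exact. The bound on $\hat V$ now follows from (2), Proposition 3.4 and $3K\delta=\varepsilon/2$.

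To act, compute fresh $\varepsilon/K$-estimates of $Q_J(s,\cdot)$ at the current state, and play a maximizer. This defines a memoryless policy $\pi$. The quantity $V_J(s)-\mathbb E_{a\sim\pi(s)}Q_J(s,a)$ is at most $3\varepsilon/K$, and it is also at most $\mathrm{range}(s)$. Telescoping along a trajectory of $\pi$, with the first bound used in $\mathcal D$ and the second outside it, gives $v^\pi(s_1)\ge V_J(s_1)-3\varepsilon-\eta$. Proposition 3.4 completes the proof. ∎

## E Proofs of Theorem 4.2 and Corollary 4.3

### E.1 The hard MDPs

Choose $m_1,\dots,m_J\ge1$ attaining $\gamma_J$ in (1), and let $L=\lfloor H/(2K)\rfloor$. An episode consists of blocks $1,\dots,J$, followed by a tail, which we call block $J+1$. Block $j\le J$ has $m_jL$ stages, divided into $L$ windows of $m_j$ consecutive stages. The tail has at least $H/2$ stages.

Each block has a *type*, $+$ or $-$. The only reward is paid at stage $H$. It is $1$ if the tail has type $+$, and $0$ otherwise.

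On entering block $j\le J$, one of its windows is chosen uniformly to be *active*, and a flag is set to *good*. Each state also has a *key*, which is an action drawn uniformly and afresh. Outside the active window the flag does not change. At each stage inside it:

- if the type is $+$, a good flag stays good exactly when the action equals the key;
- if the type is $-$, a good flag stays good with probability $1/A$, whatever the action.

A bad flag stays bad. The next block has type $+$ exactly when the flag is good at the end of the current one. A *latent state* records the stage, type, active window, flag and key.

Actions have no effect outside the active windows, so the MDP is $(K,0)$-sparse. The optimal value on entering a block of type $+$ is $1$. If $1-x_j$ is the optimal value on entering block $j$ with type $-$, then $x_{J+1}=1$ and $x_j=(1-A^{-m_j})x_{j+1}$. Hence $v^\star(s_1)$ equals $1$ or $1-\gamma_J$, according to the type of the first block.

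We draw this type, and the window and key of $s_1$, uniformly at random. As $\varepsilon<\gamma_J/2$, a planner that solves Problem 3.2 identifies the type with probability at least $2/3$.

Suppose that it makes at most $Q$ queries. Replace each noninitial latent state by $24Q^2$ copies, let each transition choose a uniform copy, and permute the names within each stage at random. With probability at least $1-1/24$, no copy is drawn twice. Until a repetition occurs, each new name is uniform among the unused names of its stage, independently of the latent state.

We may therefore pass to the following model, in which the success probability is at least $2/3-1/24=5/8$. There is an infinite tree in which each node has one child for every action and every repetition of that action. The latent states of the children are drawn independently from the transition law. The planner observes only the addresses of nodes and the rewards.

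### E.2 Removing one block at a time

An *entry* of block $j$ is a node at its first stage. In *game $j$*, a player must guess the type of the root, and its only source of information is to request the types of entries of block $j$. Each request costs $1$, and we may assume that none is repeated.

Observing a reward below a new entry of the tail takes at least $H/2$ queries, and reveals only the type of that entry. The planner thus yields a player for game $J+1$ with cost at most $2Q/H$.

**Lemma E.1.** For $1\le j\le J$, a player for game $j+1$ with expected cost $c$ yields a player for game $j$ with the same success probability and expected cost at most $2c/t$.

*Proof.* Consider an entry $e$ of block $j$, and the entries of block $j+1$ below it that have been requested so far. Say that there is a *conflict* at $e$ if two of them have their last common ancestor in the active window of $e$.

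Fix the active window. In the absence of a conflict, each node of that window on the paths to the requested entries has exactly one outgoing edge on those paths. Under either type, these edges preserve a good flag independently, with probability $1/A$ each. So the joint law of the requested types does not depend on the type of $e$.

The new player simulates the old one, drawing the active window of each $e$ itself. It answers every request from the conditional law given the earlier answers below $e$. It requests the type of $e$ only when a conflict first occurs there. The blocks below different entries are independent given their types, so this simulation is exact. Its cost is the number of entries with a conflict.

Fix $e$, and let $T_e$ be the number of requests below it. Condition on the old player's randomness, on the type of $e$, and on the latent variables of the other nodes up to block $j$ and their outgoing transitions, excluding $e$ and its descendants. This determines whether $T_e\ge1$, and leaves the active window of $e$ uniform.

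The $k$th request below $e$ is now determined by the previous $k-1$ answers there. It creates at most one new branching node, where its path leaves the union of the earlier paths. Over all possible answers, the first $t$ requests can therefore create branching nodes at no more than $2^t$ stages. This set of stages does not depend on the active window, so it meets that window with probability at most $2^t/L\le2^{-t}\le1/t$. Consequently,
$$\Pr(\text{conflict at }e)\le\frac{\Pr(T_e\ge1)}t+\Pr(T_e>t)\le\frac{2\,\mathbb ET_e}t.$$
Summing over $e$ proves the lemma. ∎

*Proof of Theorem 4.2.* Applying Lemma E.1 $J$ times gives a player for game $1$ with success probability at least $5/8$ and expected cost at most $(2/t)^J\cdot2Q/H$. The only entry in game $1$ is the root. A player that requests it with probability $p$ succeeds with probability at most $(1+p)/2$, so $p\ge1/4$. Hence $Q\ge\frac H8(t/2)^J$. ∎

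### E.3 The exponent

*Proof of Corollary 4.3.* We have $\gamma_{J+1}<2\varepsilon<\gamma_J$, so the lower bound is Theorem 4.2. For the upper bound, apply Theorem 4.1 with accuracy $\varepsilon-\gamma_{J+1}/2$, and output $\hat V+\gamma_{J+1}/2$. The statement about $J=K$ follows from $\gamma_K=(1-1/A)^K$.

For the asymptotics, first let $m=\lceil\log_AK\rceil$ and $j=\lfloor K/m\rfloor$. Then
$$\gamma_j\ge1-jA^{-m}\ge1-1/m\to1,$$
so $J\ge j$ for large $K$.

Conversely, $1-x\le e^{-x}$ and the convexity of $m\mapsto A^{-m}$ give $\gamma_j\le\exp(-jA^{-K/j})$. Fix $c>0$ and take $j=\lceil(1+c)K/\log_AK\rceil$. Then $jA^{-K/j}\ge K^{c/(1+c)}/\log_AK\to\infty$. Hence $\gamma_j\to0$, and $J<j$ for large $K$. ∎
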